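# Silent Certification for Sequential Unlearning: The Price of Hiding a Deletion Request

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual certification compares an unlearned model with a run from which the deleted group was absent, but which still receives a void request of the same size. We ask what it costs to remove this void request, so that the model also conceals that a deletion took place. We answer for smooth strongly convex objectives in high dimension, with condition number $\kappa$, near-optimal training time, $K\le\sqrt\kappa$ gradients per single-record request, and requests of at most $g$ records. Up to logarithmic factors, hiding requests multiplies the optimal squared error by $\min\{g,\sqrt\kappa/K\}^2$. The lower bound covers all randomized first-order methods, with arbitrary memory and unlimited computation for large requests. It is attained on streams in which no large request ever arrives. When requests have a common size, hiding them only doubles the noise scale of noisy fine-tuning.

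## 1 Introduction

Sequential unlearning is usually certified against retraining on the remaining data [2]. Benarroch, Atif and Cappé [1] proposed a reference that removes only the current group and replays the earlier deletions. Their algorithm, CoSU, chooses its noise once the size and privacy level of a request are known. Unlike training-time differential privacy, it need not provision for the largest possible request.

This flexibility relies on one feature of their reference: the absent group still sends a *void request*. The existence, size and level of each request are therefore public. These facts can be sensitive. If only one organization could have contributed ten thousand records, a model whose noise reveals a request of that size also reveals that the organization took part. The deletion compliance of Garg et al. [3], which motivates the reference of [1], compares instead with a world in which the requester never communicates.

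We therefore ask: *can the noise still follow the requests when the void request is removed?* We call the resulting guarantee *silent*. One might expect to obtain it by fixing a small noise scale and spending more computation on large requests. With void requests, this works (Theorem 2(a)). Without them, it fails. A model maintained on a small budget lags behind the recent deletions, and the reference for the next request has the same lag. Extra computation erases the lag, which reveals the request. Restoring the correct lag requires records that have already been deleted.

We show that no first-order method avoids this obstacle (Theorem 3). Up to logarithmic factors, it is optimal either to provision for the largest request or to hide the entire lag (Corollary 1).

## 2 Related Work

**Hiding the requester.** Cohen et al. [4] relate the notion of [3] to history independence and differential privacy. Kaplan et al. [5] show that retroactivity, combined with continual privacy, rules out instance-adaptive error for counting distinct elements. Their conclusion is similar in spirit to ours, but concerns an observer of all releases. We certify one release at a time, so retraining would be perfect and the obstacle is computational.

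**Sequential methods.** Certificates against retraining imply silence. They are known with a hidden clean state [6], and for noisy gradient descent through Wasserstein tracking [7]. For full batches, the latter costs a factor of order $\kappa/K$ in noise scale relative to CoSU. Theorem 1 reduces this factor to about two for silence, using shifted interpolation [9, 1]. The accelerated tracking rate used in Theorem 2(b) is known in online optimization [8].

**Lower bounds.** Van Waerebeke et al. [10] bound the stochastic-gradient complexity of a single deletion, and Regehr et al. [11] study its statistical cost. Neither considers hidden requests. Our proof borrows the correlation test of tracing attacks [12], masking by a radial function [13], and the Krylov simulation of adaptive queries [14, 15], later refined by Shamir (see [16]). The new ingredients are a large request that conceals earlier deletions from the algorithm itself, and a bound on what preprocessing reveals about a linear system whose right-hand side is chosen later (Lemma 4).

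## 3 Silent Sequential Unlearning

### 3.1 Notation

We identify a record with its loss $\ell:\mathbb R^p\to\mathbb R$. A dataset $D$ is a multiset of at most $n$ records, with objective
$$f_D(\theta):=\sum_{\ell\in D}\ell(\theta)+\frac m2\|\theta\|^2 .$$
We write $X\simeq_{\varepsilon,\delta}Y$ if $\Pr(X\in A)\le e^\varepsilon\Pr(Y\in A)+\delta$ for every measurable $A$, and symmetrically. The letter $C$ denotes absolute constants, which we do not optimize.

**Assumption 1 (Objectives).** Each loss is convex, differentiable and $M$-Lipschitz, and $f_{D'}$ is $L$-smooth for every $D'\subseteq D$.

Throughout, $\kappa:=L/m\ge16$, $c:=1-1/\kappa$ and $\Delta:=M/m$. A gradient step of size $1/L$ is $c$-Lipschitz, and removing one record moves the minimizer by at most $\Delta$.

### 3.2 Sequential unlearning process

Requests $G_1,G_2,\dots$ are disjoint groups, chosen non-adaptively, of sizes $g_r\le g$. Let $D_0:=D$ and $D_r:=D_{r-1}\setminus G_r$, and let $\theta_r^\star$ minimize $f_r:=f_{D_r}$. The release after request $r$ is $\theta_r=\theta(D;G_1,\dots,G_r)$.

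**Assumption 2 (First-order pipelines).** A pipeline is a randomized algorithm that knows $(p,n,m,L,M,g)$ and is told $|D|$ and each $g_r$.

- In training, it evaluates $(f_0,\nabla f_0)$ at no more than $T$ adaptively chosen points.
- If $g_r=1$, it evaluates $(f_r,\nabla f_r)$ at no more than $K$ such points.
- If $g_r>1$, it may read $D_r$ and $G_r$ in full and compute without limit.

It may remember everything it has seen.

A pipeline is *stateless* if it keeps only its last release. Its *risk* is
$$\mathcal R:=\sup\ \mathbb E\|\theta_r-\theta_r^\star\|^2,$$
the supremum being over datasets, request sequences and $r\ge1$. We set $\tau:=\sqrt\kappa/K$.

### 3.3 Void and silent references

**Definition 1 (Counterfactual unlearning [1]).** A pipeline is $(\varepsilon,\delta)$-*counterfactual* if, for all datasets and request sequences,
$$\theta_r\simeq_{\varepsilon,\delta}\theta(D\setminus G_r;\,G_1,\dots,G_{r-1},\varnothing_{g_r}),$$
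where $\varnothing_{g_r}$ announces size $g_r$ and deletes nothing.

**Definition 2 (Silent unlearning).** A pipeline is $(\varepsilon,\delta)$-*silent* if, for all datasets, request sequences and $j\le r$,
$$\theta_r\simeq_{\varepsilon,\delta}\theta(D\setminus G_j;\,G_1,\dots,G_{j-1},G_{j+1},\dots,G_r).$$

As in [1], the observer sees a single release. CoSU with deterministic training is not silent: its first unlearned model has a density, while the silent reference is a point mass.

## 4 Algorithms

A *noisy step* on $f$ is
$$\theta\leftarrow\theta-\nabla f(\theta)/L+\sigma\sqrt{1-c^2}\,Z,$$
where $Z$ always denotes a fresh standard Gaussian vector. *Accelerated training* runs $T$ steps of Nesterov's method on $f_0$ from the origin (Appendix A) and returns $x_0$.

**Algorithm 1 (constant noise, stateless).** Run $T$ noisy steps on $f_0$ from the origin. At request $r$, run $K$ noisy steps on $f_r$.

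**Algorithm 2 (extra steps, stateless).** After accelerated training, set $\theta_0:=x_0+\sigma Z$. At request $r$, run $K+\lceil\kappa\log g_r\rceil$ noisy steps on $f_r$.

**Algorithm 3 (hidden state).** After accelerated training, keep a clean iterate $x_r$ and release $x_r+\sigma Z$ for each $r\ge0$. If $g\le\tau$, request $r$ runs $K$ gradient steps on $f_r$. Otherwise, it continues Nesterov's method on $f_r$ for $K+\lceil2\sqrt\kappa\log g_r\rceil$ steps.

## 5 Theoretical Guarantees

Let $\bar\mu:=\sqrt{2\log(1/\delta)+2\varepsilon}-\sqrt{2\log(1/\delta)}$.

**Theorem 1 (Silence with provisioning).** Let $\gamma\in(0,1]$. Algorithm 1 is $(\varepsilon,2\delta)$-silent if
$$\sigma=(2+\gamma)\frac{gc^K\Delta}{\bar\mu},\qquad T\ge K+\kappa\log\frac{6(n+\sqrt p/\bar\mu)}{\gamma\delta}.$$

On requests of common size $g$, the propagated noise scale of CoSU tends to $gc^K\Delta/\bar\mu$. Hiding such requests thus costs a factor $2+\gamma$. We now let the sizes vary.

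**Theorem 2 (Utility).** Let $1\le K\le\sqrt\kappa$ and $T\ge\sqrt\kappa\log((\kappa+1)n^2)$.

(a) With $\sigma=3\Delta/\bar\mu$, Algorithm 2 is $(\varepsilon,\delta)$-counterfactual, and $\mathcal R\le2\Delta^2(9p/\bar\mu^2+\kappa^2)$.

(b) With $\sigma=8\min\{g,\tau\}\Delta/\bar\mu$, Algorithm 3 is $(\varepsilon,\delta)$-silent, and $\mathcal R\le\min\{g,\tau\}^2\Delta^2(64p/\bar\mu^2+\kappa^2)$.

Both theorems are proved in Appendix B. Our main result is that the extra factor in (b) is necessary.

**Theorem 3 (Price of silence).** There is an absolute constant $C$ with the following property. Let $1\le K\le\sqrt\kappa$, $\varepsilon\le1$, $\delta\le1/20$, $T\ge\sqrt\kappa\log p$, $p\ge CT^6$ and $n\ge p^2$. For every $(\varepsilon,\delta)$-silent pipeline, there are a dataset and a sequence of $r$ single-record requests such that
$$\mathbb E\|\theta_r-\theta_r^\star\|^2\ \ge\ \frac{\sqrt\kappa}{C\,T\log p}\;p\,\Delta^2\min\{g,\tau\}^2 .$$
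For counterfactual pipelines, the same holds with $\min\{g,\tau\}$ replaced by $1$.

The hard stream contains no large request. The error comes from the promise to hide one if it arrived. Multiplying the bound by $m/2$ gives a lower bound on the excess empirical risk.

**Corollary 1 (Optimal risks).** Fix $\varepsilon\in(0,1]$ and $\delta\in(0,1/20]$. Let $p\ge\kappa^4$ be large, $p^2\le n\le p^{O(1)}$, $1\le K\le\sqrt\kappa$ and $T=\lceil\sqrt\kappa\log((\kappa+1)n^2)\rceil$. Up to a factor $O(\log^2p)$, the smallest achievable risks are
$$\mathcal R_{\rm counterfactual}\approx p\,\Delta^2,\qquad \mathcal R_{\rm silent}\approx p\,\Delta^2\min\{g,\sqrt\kappa/K\}^2 .$$

This follows by substitution in Theorems 2 and 3. Privacy levels chosen at deletion time, the other flexibility of CoSU, obey the same lower bound.

**Proposition 1 (Levels chosen at deletion time).** Suppose that every request deletes one record and asks to be silent at one of two levels: $(\varepsilon,\delta)$, served with $K$ queries, or $(\varepsilon/g,\delta/(eg))$, served without restriction. Under the conditions of Theorem 3, its bound for silent pipelines still holds.

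Theorem 3 and Proposition 1 are proved in Appendices C and D.

## 6 Conclusion

Void requests are what allow counterfactual certification to avoid provisioning. Without them, even streams of small requests pay for the largest admissible one, up to the threshold $\sqrt\kappa/K$.

Our lower bound is worst-case and high-dimensional, and it weakens as the training budget grows. The matching silent algorithm certifies its releases but not its hidden state. Removing the logarithmic gap and attaining the accelerated rate without hidden state remain open.

## Appendix A. Preliminaries

We use the following known facts.

**(F1) Shifted interpolation [9, 1].** Consider two chains $X_k=\varphi_k(X_{k-1})+\sqrt{v_k}Z$ and $X'_k=\varphi'_k(X'_{k-1})+\sqrt{v_k}Z$, $1\le k\le J$, with the same start and $v_k>0$. Let the maps be $c$-Lipschitz, with $\sup\|\varphi_k-\varphi_k'\|\le s_k$. Suppose that $a_k\ge0$ and that $q_k:=cq_{k-1}+s_k-a_k$ satisfies $q_k\ge0$ and $q_0=q_J=0$. If $\sum_ka_k^2/v_k\le\bar\mu^2$, then $X_J\simeq_{\varepsilon,\delta}X'_J$. The case $J=1$ is the Gaussian mechanism.

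**(F2) Nesterov's method [17].** With $\alpha=\kappa^{-1/2}$, one step maps $(x,v)$ to
$$x^+=y-\nabla f(y)/L,\qquad v^+=(1-\alpha)v+\alpha\bigl(y-\nabla f(y)/m\bigr),\qquad y=\frac{x+\alpha v}{1+\alpha}.$$
It multiplies $\Psi^2:=\frac2m(f(x)-f(\theta^\star))+\|v-\theta^\star\|^2$ by at most $1-\alpha$.

**(F3) Spheres.** For $u$ uniform on the unit sphere of $\mathbb R^k$, $\Pr(\langle u,x\rangle>\beta\|x\|)\le e^{-k\beta^2/2}$. For symmetric $A$, $\langle u,Au\rangle$ has mean $\operatorname{tr}A/k$ and variance at most $2\|A\|^2/k$.

**(F4) Total variation [18, 19].** We have $d_{TV}(\mathcal N(0,\Sigma),\mathcal N(0,I))\le C\|\Sigma-I\|_F$, $d_{TV}(\chi_k^2,\mathcal N(k,2k))\le C/\sqrt k$, and, in dimension one,
$$d_{TV}(\mathcal N(a,v),\mathcal N(a',v'))\le C\bigl(|a-a'|/\sqrt v+|v-v'|/v\bigr).$$

**(F5) Gauss quadrature [20].** Let $\nu$ be a probability measure with a density on a compact interval, with orthonormal polynomials $P_k$. There is a measure $\nu_Q$ on $Q$ points $\lambda_l$ of this interval that agrees with $\nu$ on polynomials of degree below $2Q$. Its weights are $1/\sum_{k<Q}P_k(\lambda_l)^2$.

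**Lemma 1 (Proportional allocation).** For chains as in (F1), let $b:=\sum_kc^{J-k}s_k$ and $W:=\sum_kc^{2(J-k)}v_k$. If $s_k/v_k$ is nonincreasing and $b\le\bar\mu\sqrt W$, then $X_J\simeq_{\varepsilon,\delta}X'_J$.

*Proof.* As in [1], take $a_k:=(b/W)v_kc^{J-k}$, whose cost is $b^2/W$. Then
$$c^{J-k}q_k=\sum_{i\le k}c^{J-i}v_i\bigl(s_i/v_i-(b/W)c^{J-i}\bigr).$$
The bracket is nonincreasing in $i$ and the full sum is zero, so all partial sums are nonnegative. ∎

## Appendix B. Proofs of Theorems 1 and 2

### B.1 Proof of Theorem 1

After request $j$, both runs apply the same kernels. By post-processing, it suffices to treat $j=r$.

The reference takes $J=T+(r-1)K$ steps. Align its step $k$ with step $k+K$ of the actual run. Aligned steps use datasets that differ by at most $2g$ records, because $D_{i+1}$ and $D_i\setminus G_r$ differ only within $G_{i+1}\cup G_r$. The last $K$ aligned steps both use $D_r$.

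Let $\vartheta$ be the actual iterate after its first $K$ steps. A noisy step multiplies $\theta$ by $c$, then adds noise and a vector of norm at most $nM/L$. Hence
$$\mathbb E\|\vartheta\|\le n\Delta+\sigma\sqrt p\le3g\Delta(n+\sqrt p/\bar\mu).$$
By Markov's inequality and the choice of $T$, we have $c^J\|\vartheta\|\le\gamma gc^K\Delta/2$ with probability at least $1-\delta$.

Condition on such a $\vartheta$. Compose the first aligned actual map with translation by $\vartheta$, so that both chains start at the origin. We may take $s_k=2g(1-c)\Delta$ for $k\le J-K$ and $s_k=0$ afterwards, with $c\|\vartheta\|$ added to $s_1$. Then
$$b\le(2+\gamma/2)gc^K\Delta,\qquad\sqrt W=\sigma\sqrt{1-c^{2J}}\ge\sigma(1-\gamma/6).$$
Since $(2+\gamma)(1-\gamma/6)\ge2+\gamma/2$, Lemma 1 applies. Removing the conditioning adds $\delta$ to both inequalities. ∎

### B.2 Proof of Theorem 2

Since $\|\theta_0^\star\|\le n\Delta$, accelerated training starts with $\Psi^2\le(\kappa+1)n^2\Delta^2$. By (F2), it ends with $\|x_0-\theta_0^\star\|\le\Psi\le\Delta$.

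**(a)** Treat training as one step with a constant map, $s_1=3g_r\Delta$ and $v_1=\sigma^2$. Later steps have $v_k=(1-c^2)\sigma^2$, with $s_k=(1-c)g_r\Delta$ before request $r$ and $s_k=0$ during it. The steps of request $r$ contract distances by a factor at most $c/g_r$. Thus $b\le3\Delta$ and $W=\sigma^2$, and Lemma 1 applies.

The error of the noiseless trajectory satisfies $e_r\le c(e_{r-1}+\Delta)$, so $e_r\le\kappa\Delta$. By induction on the steps, the mean squared distance between the noisy and noiseless trajectories is at most $p\sigma^2$. The risk bound follows.

**(b), case $g\le\tau$.** Let $x_i'$ be the clean iterate of the silent reference after $i$ requests. Passing through the minimizers for $D_1$ and $D\setminus G_j$ gives
$$\|x_1-x_0'\|\le(g+1)\Delta+2g\Delta+\Delta\le5g\Delta.$$
Align the steps as in B.1. Each maps a distance $q$ to at most $cq+2g(1-c)\Delta$, so $\|x_r-x'_{r-1}\|\le5g\Delta$. The Gaussian mechanism gives silence. The recursion $e_r\le c(e_{r-1}+g\Delta)$ gives $\|x_r-\theta_r^\star\|\le g\kappa\Delta$, and hence the risk bound.

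**(b), case $g>\tau$.** Let $A^2$ and $A'^2$ be the first term of $\Psi^2$ just before and just after $G_r$ is removed. The removed loss is $g_rM$-Lipschitz, so
$$A'^2\le A^2+2g_r\Delta\|x-\theta_r^\star\|\le A^2+2g_r\Delta(A+g_r\Delta)\le(A+\sqrt2g_r\Delta)^2.$$
The distance from $v$ to the minimizer grows by at most $g_r\Delta$. Thus the removal increases $\Psi$ by at most $2g_r\Delta$. By (F2),
$$\Psi_r\le e^{-1/(2\tau)}(\Psi_{r-1}+2\Delta),$$
so $\Psi_r\le4\tau\Delta$ for all $r$. The actual and reference iterates are both within $4\tau\Delta$ of $\theta_r^\star$. This gives silence and the risk bound. ∎

## Appendix C. A matrix–vector bound with preprocessing

### C.1 A test polynomial

Let $\kappa':=\kappa-9$, $B:=\lceil\sqrt{\kappa'}\rceil$ and $\rho:=(\sqrt{\kappa'}-1)/(\sqrt{\kappa'}+1)$. Then
$$\sqrt\kappa\le2B,\qquad1\le(1-\rho)B\le2,\qquad e^{-6}\le\rho^B\le e^{-1}.$$
Parametrize $[1,\kappa']$ by $\lambda=|1-\rho z|^2/(1-\rho)^2$ with $z=e^{it}$, so that $\lambda$ is affine in $\cos t$. The Poisson kernel expansion reads
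$$\frac{\sqrt{\kappa'}}\lambda=\frac{1-\rho^2}{|1-\rho z|^2}=1+2\sum_{k\ge1}\rho^k\cos kt.\tag{1}$$
By truncation, $1/\lambda$ is uniformly within $2\rho^k$ of a polynomial of degree below $k$.

Let $\omega$ be the law of $\lambda$ for uniform $t$, and let $d\nu:=(\sqrt{\kappa'}/\lambda)\,d\omega$. By (1), $\nu$ is a probability measure and $\int d\nu/\lambda=(1+\rho^2)/(1+\rho)^2\ge1/2$.

For $k\ge1$, $R_k:=\operatorname{Re}[z^{k-1}(z-\rho)]$ is a polynomial of degree $k$ in $\lambda$. Since $|1-\rho z|^2=(1-\rho z)(z-\rho)/z$,
$$R_k\,\sqrt{\kappa'}/\lambda=(1-\rho^2)\sum_{i\ge0}\rho^i\cos(k+i)t.$$
Hence the orthonormal polynomials of $\nu$ are $P_0=1$ and $P_k=\sqrt{2/(1-\rho^2)}\,R_k$. Together with (1), this also gives $\int R_k\,d\nu/\lambda=\rho^k/\sqrt{\kappa'}$. Define
$$S(\lambda):=\frac1B\operatorname{Re}\bigl[(z-\rho)z^{8B}(1+z+\dots+z^{B-1})^2\bigr].$$

**Lemma 2 (Test polynomial).** $S$ has degree below $10B$ and is $\nu$-orthogonal to all polynomials of degree at most $8B$. Moreover, $|S|\le16/\sqrt\lambda$ and $\int S\,d\nu/\lambda\ge c_0:=e^{-60}$.

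*Proof.* $BS$ is a sum of $B^2$ polynomials $R_k$ with $8B<k<10B$. This gives every claim except the pointwise bound. For that bound,
$$|z-\rho|\,|1+\dots+z^{B-1}|\le|1-z^B|+(1-\rho)B\le4,$$
so $|S|\le16/(B|z-\rho|)=16/(B(1-\rho)\sqrt\lambda)$. ∎

Let $\mathcal P:=\mathbb R[\lambda]^{s+1}$, with the inner product of $L^2(\nu)^{s+1}$. Let $\mathcal P_k$ be its subspace of degree at most $k$. The polynomial $S$ acts on $\mathcal P$ by multiplication.

**Lemma 3 (Trace bound).** Let $U$ be obtained from $\mathcal P_{4B}$ by at most $T_1$ operations of the form $W\mapsto W+\mathbb R\lambda x$ with $x\in W$. Let $\Pi$ be the orthogonal projection onto $U$. Then $\|\Pi S\Pi\|_F^2\le1024\,T_1/\sqrt{\kappa'}$.

*Proof.* Define $\partial P_k:=P_{k-1}$ and $\partial P_0:=0$, acting on each component. We have $(2\cos t)P_k=P_{k+1}+P_{k-1}$ for $k\ge2$, and $(2\cos t)P_1-P_2$ has degree at most one. Therefore
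$$\partial\bigl((2\cos t)x\bigr)-x-\partial^2x\in\mathcal P_0\qquad\text{for every }x\in\mathcal P.$$
Each operation thus preserves invariance under $\partial$, and $\partial U\subseteq U$.

Let $U'$ be the orthogonal complement of $\mathcal P_{4B}$ in $U$, so that $\dim U'\le T_1$. Write $x\in U'$ as $\sum_{i\ge0}a_iP_{4B+1+i}$ with $a_i\in\mathbb R^{s+1}$, and set $X(z):=\sum_ia_iz^i$. The formula for $P_k$ and (1) give
$$|x(\lambda)|^2\sqrt{\kappa'}/\lambda\le2|X(z)|^2.$$
By $\partial$-invariance, the shift $A:(a_i)\mapsto(a_{i+1})$ maps $U'$ into itself, and it is nilpotent. For an orthonormal basis $(x_b)$ of $U'$, the $i$-th Fourier coefficient of $\sum_b|X_b(z)|^2$ is $\operatorname{tr}A^{|i|}$. This vanishes for $i\ne0$, so the sum is identically $\dim U'$. Consequently,
$$\sum_b\|Sx_b\|^2\le2T_1\int S^2d\omega\le512\,T_1/\sqrt{\kappa'}.$$
By Lemma 2, the block of $\Pi S\Pi$ on $\mathcal P_{4B}\times\mathcal P_{4B}$ is zero. The remaining blocks contribute at most twice the last sum. ∎

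### C.2 The random matrix

Fix an integer $T_1\ge10B$ and let $Q:=20T_1$. Let $(\lambda_l,w_l)$ be the nodes and weights of $\nu_Q$. Since $P_k^2\le2\sqrt{\kappa'}$, (F5) gives $w_l\ge1/(CT_1^2)$.

Let $\Lambda$ be the $p\times p$ diagonal matrix in which $\lambda_l$ has multiplicity $p_l$, where $|p_l-w_lp|\le1$. Set $H:=O^\top\Lambda O$, with $O$ a Haar orthogonal matrix.

By truncation of (1), the quadrature errors for $1/\lambda$ and $S/\lambda$ are at most $64\rho^Q\le c_0/4$. Hence, by (F3), for $p\ge CT_1^6$ and fixed unit vectors $x,x'$, with probability at least $0.99$,
$$\langle x,H^{-1}x\rangle\ge0.4,\qquad\langle H^{-1}x',S(H)x'\rangle\ge c_0/2.\tag{2}$$

**Lemma 4 (Preprocessing).** Let $p\ge CT_1^6$, and fix orthonormal vectors $u_1,\dots,u_N\in\mathbb R^p$. A randomized procedure obtains $T_1$ adaptive products with $H$. It is then given an independent uniform index $j\le N$, obtains $2B$ more adaptive products, and outputs $v$. With probability at least $0.9$,
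$$|\langle v,S(H)u_j\rangle|\le C\|v\|\sqrt{\frac{T_1}{\sqrt{\kappa'}\,N}}.$$

*Proof.* **Step 1: simulation.** Let $s:=T_1+2B+1$, and take independent $Z_0,\dots,Z_s\sim\mathcal N(0,I/p)$. Attach $Z_0$ to the vector $u_j$, handled at the start of the second phase. Attach $Z_1,\dots,Z_s$, in order, to the queries and the output.

We reveal $O$ progressively. Let $E$ be the span of the vectors handled and the answers received so far, and let $F:=OE$. Given the past, the restriction $O:E^\perp\to F^\perp$ is a Haar isometry. We may therefore proceed as follows.

- For a new vector with component $x^\perp$ in $E^\perp$ and attached Gaussian $Z_i$, set $Ox^\perp:=\|x^\perp\|\,\Pi_{F^\perp}Z_i/\|\Pi_{F^\perp}Z_i\|$.
- To answer a query $x$, let $O^\top$ send the component of $\Lambda Ox$ in the updated $F^\perp$ to a uniform direction of $E^\perp$, using auxiliary randomness.

Let $\varpi$ collect the procedure's coins and the auxiliary randomness. Each rotated vector is a linear combination of its attached Gaussian and the earlier rotated vectors and answers. By induction, the coefficients and the procedure's view depend only on $\varpi$, on $j$ once it is revealed, and on the inner products between the rotated vectors, answers and Gaussians used so far.

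For $x\in\mathcal P$, set $\Phi x:=\sum_{i=0}^sx_i(\Lambda)Z_i$. Let $\mathbf e_0\in\mathcal P_0$ be the unit vector of component $0$. The rotated first-phase queries are $\Phi x^{(t)}$, where $x^{(t)}$ has zero component $0$ and
$$x^{(t)}\in\mathcal P_0+\operatorname{span}\{\lambda x^{(t')}:t'<t\}.$$
They are measurable with respect to $\mathcal G:=\sigma(\varpi,Z_1,\dots,Z_s)$. Define
$$U_k:=\mathcal P_k+\operatorname{span}\{\lambda^ix^{(t)}:t\le T_1,\ i\le k+1\}.$$
Then $\lambda U_k\subseteq U_{k+1}$ and $Ou_j\in\Phi U_0$. All second-phase vectors therefore lie in $\Phi U_{2B}$. In particular, $Ov=\Phi y$ with $y\in U_{2B}$.

The space $U:=U_{4B}$ is obtained from $\mathcal P_{4B}$ by successively adjoining $\lambda\cdot\lambda^{4B}x^{(t)}$, so Lemma 3 applies to it. All elements of $U$ and $SU$ have degree below $Q$. We may thus work in $\mathcal H:=L^2(\nu_Q)^{s+1}$ without changing their inner products.

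In $\mathcal H$, use the orthonormal basis of normalized indicators of the nodes. Then $\Phi^*\Phi$ is block diagonal. Its block $\Sigma_l$ is a Wishart matrix of size $s+1$ with $p_l$ degrees of freedom, divided by $pw_l$. Thus $\mathbb E\|\Sigma_l-I\|_F^2\le Cs^2/p_l$, and
$$\|\Phi^*\Phi-I\|\le1/(2\sqrt{T_1})\tag{3}$$
holds except with probability $CT_1^6/p$. On this event, $\|y\|\le\sqrt2\|v\|$.

With $F$ taken at the end of the first phase, write
$$Ou_j=\alpha(Z_0-q')+q,\qquad q:=\Pi_FOu_j,\quad q':=\Pi_FZ_0.\tag{4}$$
Here $F=\Phi V$, where $V:=\operatorname{span}\{x^{(t)},\lambda x^{(t)}\}\subseteq U$ is orthogonal to $\mathbf e_0$. On (3), $\|Z_0-q'\|\ge1/\sqrt2$, so $0\le\alpha\le\sqrt2$. We bound the contribution of each term of (4) to $\langle Ov,S(\Lambda)Ou_j\rangle$.

**Step 2: the term $Z_0$.** Let $\zeta:=\Phi^*Z_0$, so that this contribution is $\langle Sy,\zeta\rangle$. For $x,x'\in U_{2B}$, write $x=x_0\mathbf e_0+\bar x$, and similarly for $x'$. Then
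$$\langle\Phi x,\Phi x'\rangle=\langle\Phi\bar x,\Phi\bar x'\rangle+\langle x_0x'+x_0'\bar x,\ \zeta\rangle.$$
The polynomials $x_0,x_0'$ have degree at most $2B$, so $x_0x'+x_0'\bar x\in U$. By Step 1, $y$ is therefore a function of $(\mathcal G,j,\Pi\zeta)$.

Given $\mathcal G$, the blocks of $\zeta$ are independent. Let $\Sigma_l'$ be $\Sigma_l$ without row and column $0$. Then
$$(\zeta_{l,i})_{i\ge1}=\Sigma_l'^{1/2}\gamma_l/\sqrt p,\qquad p\sqrt{w_l}\,\zeta_{l,0}=\|\gamma_l\|^2+\chi^2_{p_l-s},$$
where $\gamma_l\sim\mathcal N(0,I_s)$ is independent of the chi-square variable. By (F4), given $\gamma_l$, the second expression is within total variation $C(s+\|\gamma_l\|^2)/\sqrt{p_l}$ of $\mathcal N(pw_l,2pw_l)$. The first is within $C\|\Sigma_l'-I\|_F$ of $\mathcal N(0,I/p)$.

At a total variation cost of $\sum_lCs/\sqrt{p_l}\le CT_1^3/\sqrt p$, we may thus replace $\zeta$ by $\mathbf e_0+\xi/\sqrt p$. Here $\xi$ is a centered Gaussian vector independent of $(\mathcal G,j)$, with covariance $2I$ on component $0$ and $I$ on the others. We set $y:=0$ wherever it is undefined.

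The space $U$ splits between component $0$ and the others, so $\Pi$ commutes with this covariance. Given $\mathcal G$, $\Pi\xi$ and $(I-\Pi)\xi$ are therefore independent. Lemma 2 gives $\langle Sy,\mathbf e_0\rangle=0$, and so
$$\sqrt p\,\langle Sy,\zeta\rangle=\langle y,\Pi S\Pi\xi\rangle+\langle Sy,(I-\Pi)\xi\rangle.$$
The first term is at most $\|y\|\,\|\Pi S\Pi\xi\|$ in absolute value, and $\mathbb E\|\Pi S\Pi\xi\|^2\le CT_1/\sqrt{\kappa'}$ by Lemma 3. Given $(\mathcal G,j,\Pi\xi)$, the second is a centered Gaussian of variance at most $512\|y\|^2$. By Markov's inequality, in the original experiment and with probability at least $0.97$,
$$|\langle Sy,\zeta\rangle|\le C\|y\|\sqrt{T_1/(\sqrt{\kappa'}p)}.$$

**Step 3: the terms $q$ and $q'$.** Given $\mathcal G$, both have second-moment matrix at most $\Pi_F/N$. For $q$, this holds because the $u_i$ are orthonormal and $j$ is uniform. For $q'$, it holds because $N\le p$. We treat $q$, the other case being identical.

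Consider the $\mathcal G$-measurable event that $\|\Phi x\|^2\ge\|x\|^2/2$ on $V$, which is implied by (3). On this event, write $q=\Phi\hat q$ with $\hat q\in V$. Then $\mathbb E[\hat q\hat q^\top\mid\mathcal G]\preceq2\Pi_V/N$. On (3),
$$|\langle\Phi y,S(\Lambda)q\rangle|\le\|y\|\Bigl(\|\Pi S\Pi\hat q\|+8\|\hat q\|/\sqrt{T_1}\Bigr).$$
By Lemma 3 and $\dim V\le2T_1$, the bracket has conditional second moment at most $CT_1/(\sqrt{\kappa'}N)$. Markov's inequality and (4) conclude the proof. ∎

## Appendix D. Proofs of Theorem 3 and Proposition 1

By scaling, take $m=M=1$. For a silent pipeline, let
$$r:=\max\{1,\lfloor\min(g/44,\tau)\rfloor\}\ge\min\{g,\tau\}/88 .$$
For a counterfactual pipeline, let $r:=1$. In both cases $rK\le\sqrt\kappa\le2B$. Set
$$a:=44r,\qquad N:=\Bigl\lfloor\frac p{10^4\log p}\Bigr\rfloor,\qquad\beta:=\frac1{32\sqrt N},$$
so that $p\beta^2\ge9\log p$.

### D.1 The instance

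Draw the following objects independently:

- $H$ as in C.2, with $T_1$ a large constant multiple of $T$;
- a uniformly random orthonormal family $u_1,\dots,u_N$;
- counts $k_1,\dots,k_N$, each uniform on $\{r+1,\dots,21r\}$;
- an index $j$, uniform on $\{1,\dots,N\}$.

Write $\mathcal I:=(H,u,k,j)$. Let $h(0)=0$ and $h'(t)=\min\{1,\max\{0,16t/a\}\}$. Define a *blank* loss $\phi$ and *gated* losses $\ell_i$ by
$$\phi(\theta):=\beta\sqrt{a^2N+\|\theta\|^2},\qquad\ell_i(\theta):=\phi(\theta)+h\bigl(\langle u_i,\theta\rangle-\phi(\theta)\bigr).$$
The map $(x,y)\mapsto y+h(x-y)$ is convex and nondecreasing in both arguments, so $\ell_i$ is convex. Its gradient is a convex combination of $u_i$ and $\nabla\phi$, so it is $1$-Lipschitz.

Let $\psi$ be the Huber function, equal to $t^2/2$ up to $t=a\sqrt{\kappa N}$ and linear beyond. Let $n_0:=\lceil\kappa a\sqrt N\rceil$. The retained dataset $D^*$ consists of:

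- $n_0$ copies of the convex $1$-Lipschitz loss $\psi(\|(H-I)^{1/2}\theta\|)/n_0$;
- for each $i$, $a$ copies of $-\langle u_i,\theta\rangle$ and $k_i$ copies of $\ell_i$.

We will add to $D^*$ either $r$ copies of $\ell_j$ or $r$ blanks, and possibly $a$ linear losses. All these datasets have at most $p^2$ records, with at most $a/2$ copies of each $\ell_i$.

They also satisfy Assumption 1. Indeed, $\nabla^2\phi\preceq I/(32aN)$ and, almost everywhere,
$$\nabla^2\ell_i\preceq\nabla^2\phi+\frac{16}a(u_i-\nabla\phi)(u_i-\nabla\phi)^\top.$$
The matrix with columns $u_i-\nabla\phi$ has norm at most $33/32$. The gated and blank losses thus have total smoothness at most $1/32+8(33/32)^2<9$. The regularizer and the Huber losses contribute at most $\kappa'=\kappa-9$.

**Lemma 5 (Minimizer).** Let $b:=\sum_i(a-k_i)u_i$ and $\theta^\circ:=H^{-1}b$. With probability at least $0.95$, $\theta^\circ$ minimizes $f_{D^*}$ and $\langle H^{-1}u_j,S(H)u_j\rangle\ge c_0/2$.

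*Proof.* Condition on $(u,k,j)$ and apply (2) to $b/\|b\|$ and $u_j$. This gives the second claim. It also gives $\theta^\circ=\alpha b+y$ with $\alpha\ge0.4$ and $y\perp b$.

We have $\|y\|\le\|\theta^\circ\|\le a\sqrt N$. By rotation invariance of $H$, the direction of $y$ is uniform in $b^\perp$. By (F3), $|\langle u_i,y\rangle|\le a/32$ for all $i$, except with probability $1/p$. Since $a-k_i\ge a/2$ and $\phi(\theta^\circ)\le a/16$,
$$\langle u_i,\theta^\circ\rangle-\phi(\theta^\circ)\ge a/5-a/32-a/16\ge a/16.$$
Thus $\nabla\ell_i(\theta^\circ)=u_i$ for all $i$. The Huber losses are in their quadratic range at $\theta^\circ$. Hence $\nabla f_{D^*}(\theta^\circ)=H\theta^\circ-b=0$. ∎

### D.2 One large request certifies all earlier ones

Let $X$ be the release obtained by training on $D^*$ plus $r$ copies of $\ell_j$, then deleting these copies one at a time. Define $Y$ in the same way with $r$ blanks. Group privacy would compare $X$ and $Y$ only at level $2r\varepsilon$. The next lemma achieves $2\varepsilon$.

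**Lemma 6 (Joint certificate).** For every measurable set $\mathcal B$,
$$\Pr((\mathcal I,X)\in\mathcal B)\le e^{2\varepsilon}\Pr((\mathcal I,Y)\in\mathcal B)+(1+e^\varepsilon)\delta+e^\varepsilon/p.$$

*Proof.* If $r=1$, then under either definition $X$ and $Y$ are certified against the same reference, and the claim follows.

Let $r\ge2$, so that $a\le g$. Let $\Gamma$ be a group of $a$ copies of $+\langle u_j,\theta\rangle$. Add $\Gamma$ to both initial datasets, and delete it in a final request $r+1$. Call the resulting releases $X^\Gamma$ and $Y^\Gamma$. For every $\mathcal I$, silence of this last request gives
$$X^\Gamma\simeq_{\varepsilon,\delta}X,\qquad Y^\Gamma\simeq_{\varepsilon,\delta}Y.\tag{5}$$

While $\Gamma$ is present, it cancels the $a$ records $-\langle u_j,\theta\rangle$. After $t\le r$ requests, the objective of each augmented run is therefore $\tilde f_t$ plus a multiple of $h(\langle u_j,\theta\rangle-\phi(\theta))$. The function $\tilde f_t$ is common to both runs and does not involve $u_j$. The announced sizes also agree.

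Run the pipeline on $\tilde f_0,\dots,\tilde f_r$. Given its coins and all of $\mathcal I$ except $u_j$, its at most $T+rK\le p$ queries are fixed. Under this conditioning, $u_j$ is uniform on the unit sphere of a subspace of dimension at least $p/2$. By (F3), except with probability $pe^{-p\beta^2/4}\le1/p$, every query satisfies
$$\langle u_j,\theta\rangle\le\beta\|\theta\|<\phi(\theta).$$
On this event, the two augmented runs with these coins receive identical answers through request $r$. At request $r+1$, they read the same $D^*$ and $\Gamma$. So $X^\Gamma=Y^\Gamma$ with probability at least $1-1/p$, and (5) gives the claim. ∎

### D.3 Proof of Theorem 3

**The release is nearly uncorrelated with $S(H)u_j$.** Given $(H,u,k)$, $Y$ is independent of $j$. Moreover,
$$\sum_i\langle Y-\theta^\circ,S(H)u_i\rangle^2\le256\|Y-\theta^\circ\|^2.$$
By Markov's inequality, the bound
$$|\langle\theta-\theta^\circ,S(H)u_j\rangle|\le160\|\theta-\theta^\circ\|/\sqrt N\tag{6}$$
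fails for $\theta=Y$ with probability at most $0.01$. By Lemma 6, it fails for $\theta=X$ with probability at most $0.27$.

**The pipeline cannot follow the minimizer along $S(H)u_j$.** Let $k^+$ be the counts before deletion, obtained by adding $r$ to $k_j$. Let $b^+:=\sum_i(a-k_i^+)u_i=b-ru_j$. The law of $(k^+,j)$ is within total variation $1/20$ of the law under which $k^+$ is uniform on $\{r+1,\dots,21r\}^N$ and independent of $j$. Work under the latter law, and condition on $(u,k^+)$.

Each oracle call in the run defining $X$ can then be answered with one product with $H$. Training does not involve $j$. By truncation of (1), $C\sqrt\kappa\log p\le CT$ further products, which do not involve $j$ either, give a vector $\hat\theta$ with
$$\|\hat\theta-H^{-1}b^+\|\le1/\sqrt N.$$
The $r$ requests use at most $2B$ products. Lemma 4 therefore applies to $v:=X-\hat\theta$. Under the original law, with probability at least $0.85$,
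$$|\langle v,S(H)u_j\rangle|\le C\|v\|\sqrt{T/(\sqrt\kappa N)}.\tag{7}$$

**Conclusion.** With probability at least $1/2$, (6) holds for $X$, together with (7) and the conclusions of Lemma 5. On this event $\theta^\circ=\theta_r^\star$. We have
$$rH^{-1}u_j=(\theta^\circ-X)+v+(\hat\theta-H^{-1}b^+),$$
and in particular $\|v\|\le\|X-\theta^\circ\|+2r$. Taking the inner product with $S(H)u_j$ and using $T\ge\sqrt\kappa$ gives
$$\frac{c_0r}2\le C\sqrt{\frac T{\sqrt\kappa N}}\,\bigl(\|X-\theta^\circ\|+r\bigr).$$
When the constant in $p\ge CT^6$ is large enough, the coefficient on the right is at most $c_0/4$. Hence
$$\|X-\theta_r^\star\|^2\ge\frac{\sqrt\kappa\,Nr^2}{CT}.$$
Taking expectations, some value of $\mathcal I$ attains the claimed bound. ∎

### D.4 Proof of Proposition 1

Only (5) used a large request. Delete $\Gamma$ instead through $a\le g$ single-record requests at level $(\varepsilon/g,\delta/(eg))$. Remove these requests and their records one by one, starting from the last. Chaining the $a$ silent certificates gives the level
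$$\Bigl(\frac{a\varepsilon}g,\ \sum_{i<a}e^{i\varepsilon/g}\frac{\delta}{eg}\Bigr)\le(\varepsilon,\delta),$$
so (5) still holds. The two augmented runs see identical data after request $r$, and the rest of the proof is unchanged. ∎
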